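# Limits on the Identifiability of Product of Experts Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a product of experts (PoE) model, $\ell$ independent binary latent variables each contribute a factor to the bias of a coin, and the observables are repeated tosses of that coin. Gordon, Kant, Ma, Schulman and Staicu proved that linearly many observables identify such a model locally. Their bound meets the parameter count when the latents are uniform. In general it is $4\ell+1$, about twice the count.

We ask how far these results can be improved if every model is to be determined uniquely. (a) For general priors the factor of two cannot be removed. Any $4\ell-15$ moments are shared by two different models, whereas some $4\ell+2$ moments determine every model. In particular, at least $4\ell-14$ observables are needed. The factor of two persists for priors arbitrarily close to uniform. (b) For exactly uniform priors, $\ell+1$ well-chosen moments determine every model, but for large $\ell$ the first $\ell+1$ moments fail on an open set. The main construction solves two classical moment problems at once, using the roots of a family of interlacing polynomials.

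## 1 Introduction

**Product of experts models.** Let $U_1,\dots,U_\ell$ be independent latent bits with $\Pr(U_j=1)=\pi_j$. Given $U=u$, the observable bits $X_1,\dots,X_n$ are iid with bias $\prod_j\alpha_{j,u_j}$. Their joint law carries the same information as the moments
$$\mu_t=\Pr(X_1=\dots=X_t=1)=\prod_{j=1}^\ell\big((1-\pi_j)\alpha_{j0}^t+\pi_j\alpha_{j1}^t\big),\qquad t\le n .$$
After its symmetries are removed, the model has $2\ell+1$ parameters. It has $\ell+1$ if the priors are known to be uniform.

Gordon, Kant, Ma, Schulman and Staicu [GKM+24] proved *local* identifiability: a typical model is determined up to finitely many possibilities. They use $4\ell+1$ observables in general, and $\ell+1$ for uniform priors. (They report $\ell$; we also count $\mu_1$, which they spend on normalization.) They leave open both full identifiability and the gap between $2\ell+1$ and $4\ell+1$.

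**Identifying sets of moments.** Two models *agree on* a set $T$ of positive integers if they have the same $\mu_t$ for all $t\in T$. Call $T$ *identifying* if no two different models agree on it. Having $n$ observables corresponds to $T=\{1,\dots,n\}$.

Every ordinary mixture of $k$ coins is determined by $2k-1$ moments, which is its number of parameters [Bli64]. One might therefore expect the factor of two in [GKM+24] to be an artifact of the proof. For unique identification it is not. We prove the following.

*Theorem 12 (main result): For general priors, no set of $4\ell-15$ moments is identifying. More generally, for every $L\ge1$, any $2\ell-5+2\lfloor(\ell-5)/L\rfloor$ moments are shared by $L+1$ different models.*

Some $4\ell+2$ moments are identifying (Proposition 7), so **the smallest identifying set has size $4\ell+O(1)$**. The two models that share $4\ell-15$ moments are regular points of the moment map (Proposition 13), so each of them is locally identified.

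*Theorem 14: No set of $4\ell-O(\sqrt\ell)$ moments is identifying, even if all experts are confined to an arbitrarily small open set, for instance one on which the priors are nearly uniform.*

*Theorem 1: For uniform priors, some $\ell+1$ moments are identifying. However, for large $\ell$, the law of $\ell+1$ observables leaves an open set of models undetermined.*

Our lower bounds apply to moments and to observables. Our upper bounds use moments of high order, so they bound only the number of moments.

**Related work.** To our knowledge, the only earlier lower bound for this model is the parameter count. Work on Hadamard products of secant varieties [OV23, AMO25] treats dimension, rank and generic uniqueness.

That about twice as many measurements as parameters *suffice* is a familiar principle [Son02, DG22, AGA+23], and Proposition 7 is an instance of it. Amir et al. [AGA+23] apply it to sums of analytic functions over multisets, where their lower bound is again the parameter count. Topological lower bounds valid for all continuous features, such as those discussed in [AGA+23, SNS26], cannot give Theorem 12. Indeed, a model is a scale together with $\ell$ points in the plane, and complex power sums embed these data in $\mathbb R^{2\ell+1}$.

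The polynomials in Section 3.3 are known, and we take their real-rootedness from Jochemko [Joc18], who builds on work of Fisk. They give simultaneous rational approximations to binomial functions, in the tradition of Hermite, Padé and Mahler. Section 2.3 uses the standard link between Chebyshev systems and uniqueness [KS66]. Appendix A uses a real version of the planar Prouhet–Tarry–Escott problem [AT07], and a checkerboard grid familiar from cubature [MP78].

## 2 Models with uniform priors

### 2.1 Preliminaries

**The model and its symmetries.** All our models are nondegenerate: $0<\pi_j<1$, and $\alpha_{j0},\alpha_{j1}$ are positive and distinct. As in [GKM+24], two models count as the same if they differ only by permuting the latents, relabeling the values of a latent, or moving a scalar from one factor to another. We may thus take $\alpha_{j0}<\alpha_{j1}$ and put
$$a_j=\log\frac{\alpha_{j1}}{\alpha_{j0}},\qquad b_j=\log\frac{\pi_j}{1-\pi_j},\qquad c=\sum_j\log\alpha_{j0}.$$
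A model is then exactly a multiset of $\ell$ *experts* $(a_j,b_j)\in(0,\infty)\times\mathbb R$, together with a *scale* $c\le-\sum_j a_j$. With $\phi(x)=\log(1+e^x)$,
$$\log\mu_t=ct+F(t)-F(0),\qquad F(t)=\sum_{j=1}^\ell\phi(a_jt+b_j). \tag{1}$$

**Uniform priors.** In this section all $b_j=0$. Put $x_j=a_j/2$ and $\bar c=c+\sum_jx_j$. Then
$$\frac1t\log\mu_t=\bar c+\sum_j\psi_t(x_j),\qquad \psi_t(x)=\frac{\log\cosh tx}{t},\qquad \psi_t'(x)=\tanh tx. \tag{2}$$

**Theorem 1.** *Consider models with uniform priors.*

*(a) For all sufficiently large $\ell$, there is a nonempty open set of models each of which agrees with a different model on $\{1,\dots,\ell+1\}$.*

*(b) For every $\ell$ and every sufficiently large integer $R$, the set $\{1,R,\dots,R^\ell\}$ is identifying.*

Both parts depend on how often a combination of the functions $\tanh tx$ can change sign.

### 2.2 Consecutive moments

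**Lemma 2.** *For all large $n$ there are $\lambda_1,\dots,\lambda_n$ with sum zero such that $g(x)=\sum_t\lambda_t\tanh tx$ changes sign at least $2n$ times on $(0,\infty)$.*

*Proof.* Let $M=\lfloor n/3\rfloor$ and $w(y)=4y(1-y)$, and let $C_M$ be the Chebyshev polynomial, $C_M(\cos\theta)=\cos M\theta$. Define the $\lambda_t$ by
$$P(y)=w(y)^MC_M(2y-1)=\sum_{t=1}^n\lambda_ty^t .$$
Their sum is $P(1)=0$. For $y=e^{-2x}$ we have $\tanh tx=1+2\sum_{k\ge1}(-1)^ky^{kt}$, so
$$g(x)=2\sum_{k\ge1}(-1)^kP(y^k).$$

Let $I_k=\{y\in(0,1):|y^k-\frac12|\le 0.1/k\}$. For $y\in I_k$ and $k'\ne k$,
$$|y^{k'}-y^k|\ge y^k(1-y)\ge y^k(1-y^k)/k\ge0.24/k,$$
and hence $|y^{k'}-\frac12|\ge0.14/k$. So the intervals $I_k$ are disjoint, and on $I_k$ the ratios $w(y^{k'})/w(y^k)$ are bounded by a constant less than 1. The sum of these ratios over $k'$ is also bounded on $I_k$. Therefore, for fixed $k$ and large $M$,
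$$\sum_{k'\ne k}|P(y^{k'})|<w(y^k)^M\quad\text{on }I_k .$$

It follows that $g$ alternates in sign at the points of $I_k$ where $C_M(2y^k-1)=\pm1$. On $I_k$, the angle $\arccos(2y^k-1)$ covers an interval of length at least $2/(5k)$. This gives at least $2M/(5\pi k)-2\ge M/(8k)-2$ sign changes. Fix $k_0$ with $\sum_{k\le k_0}1/k\ge64$. The intervals $I_1,\dots,I_{k_0}$ supply at least $8M-2k_0$ sign changes, which exceeds $2n$ for large $n$. ∎

*Proof of Theorem 1(a).* On the chamber $0<x_1<\dots<x_\ell$ define
$$\Gamma(x)=\Big(\sum_j\big(\psi_t(x_j)-\psi_1(x_j)\big)\Big)_{t=2}^{\ell+1}\in\mathbb R^\ell .$$
The functions $\tanh tx$ are linearly independent, since they approach 1 at different exponential rates. So the Jacobian determinant of $\Gamma$ is not identically zero. Being analytic, it is nonzero on a dense open set.

Apply Lemma 2 with $n=\ell+1$. The function $G=\sum_t\lambda_t\psi_t$ has derivative $g$, so it has strict local maxima at points $x_1^*<\dots<x_\ell^*$. With $\lambda=(\lambda_2,\dots,\lambda_n)$ we have $\lambda\cdot\Gamma(x)=\sum_jG(x_j)$. Hence a small closed ball $B$ about $x^*$ satisfies
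$$\theta:=\max_{\partial B}\lambda\cdot\Gamma<\lambda\cdot\Gamma(x^*).$$
The half-space $\{z:\lambda\cdot z>\theta\}$ is connected, misses $\Gamma(\partial B)$, and is not contained in $\Gamma(B)$. So the Brouwer degree of $\Gamma|_B$ is zero over all of it.

Let $O$ be the nonempty open set of $x\in B$ at which $\lambda\cdot\Gamma>\theta$ and the Jacobian is nonsingular. If $x\in O$ were the only preimage of $\Gamma(x)$ in $B$, the degree would be $\pm1$. So there is a second preimage $x'\in B$. Give $x$ any sufficiently negative scale, and choose the scale of $x'$ to match $\mu_1$. By (2), the two models agree on $\{1,\dots,\ell+1\}$. ∎

### 2.3 Lacunary moments

We use the classical theta identities, in which $q=e^{-1/s}$:
$$\Theta(s):=\sum_{k\in\mathbb Z}(-1)^ke^{-k^2/s}=2\sqrt{\pi s}\sum_{k\ge0}e^{-\pi^2(k+1/2)^2s}=\prod_{k\ge1}\frac{1-q^k}{1+q^k}. \tag{3}$$
The product shows that $\Theta$ decreases from 1 to 0 on $(0,\infty)$, and that $\kappa(v):=-\frac{d}{dv}\Theta(e^v)$ is strictly positive.

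**Lemma 3.** *If $R$ is large in terms of $\ell$, then for each $r\le\ell$ the Wronskian of the functions $\kappa(v-2i\log R)$, $0\le i\le r$, has no real zero.*

*Proof.* Implied constants depend only on $\ell$. Put $\rho(v)=e^{-v}$ for $v<0$ and $\rho(v)=-\pi^2e^v/4$ for $v\ge0$, so that $|\rho(v)|\ge e^{|v|}$. For $1\le h\le\ell$,
$$\kappa^{(h)}/\kappa=\rho^h+O(|\rho|^{h-1})\quad\text{on }\mathbb R .$$
As $v\to-\infty$ this follows by differentiating the first series in (3), whose terms $k=\pm1$ then dominate. As $v\to\infty$ it follows from the second series, whose term $k=0$ dominates. On bounded intervals it holds because $\kappa>0$.

The case $r=0$ is clear, so fix $v$ and $r\ge1$. Let $\rho_0,\dots,\rho_r$ be the values of $\rho$ at the points $v-2i\log R$, listed by increasing absolute value, and put $Q=\prod_i|\rho_i|^i$. At most one of the points lies in $(-\log R,\log R)$, so $|\rho_1|\ge R$.

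Up to a nonzero factor, the Wronskian is a determinant whose row 0 consists of ones and whose row $h\ge1$ has entries $\rho_i^h+O(|\rho_i|^{h-1})$. Any two of the $\rho_i$ have opposite signs or differ by a factor of at least $R^2\ge2$. So the Vandermonde main term has absolute value at least $2^{-r(r+1)/2}Q$.

Every remaining term is $O(\prod_i|\rho_i|^{e_i})$, where $(e_i)$ is a permutation of $(0,\dots,r)$ with some entry $h\ge1$ lowered by one. By rearrangement this product is at most $Q/|\rho_h|\le Q/R$. For large $R$ the main term dominates. ∎

We also need two classical rules. If the Wronskians $W(f_0),W(f_0,f_1),\dots,W(f_0,\dots,f_r)$ have no zeros on an interval, then a nontrivial combination of $f_0,\dots,f_r$ has at most $r$ zeros there [KS66, Ch. XI]. And the Laplace transform of a nonzero function has no more real zeros in its region of convergence, counted with multiplicity, than the function has sign changes [PS76, Part V, Ch. 1].

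**Lemma 4.** *Let $R$ be as in Lemma 3 and $1\le r\le\ell$. If $\lambda_0,\dots,\lambda_r$ have sum zero and are not all zero, then $g(x)=\sum_i\lambda_i\tanh R^ix$ has at most $r-1$ positive zeros, counted with multiplicity.*

*Proof.* The function $\Psi(s)=\sum_i\lambda_i\Theta(s/R^{2i})$ tends to 0 at both ends of $(0,\infty)$. By Lemma 3 and the first rule, its derivative has at most $r$ zeros. By Rolle's theorem, $\Psi$ has at most $r-1$.

For $\beta\ge0$ we have $\int_0^\infty e^{-x^2s-\beta^2/s}(\pi s)^{-1/2}ds=e^{-2\beta x}/x$. Integrating the first series in (3) term by term gives
$$\frac{g(x)}x=\int_0^\infty e^{-x^2s}\,\frac{\Psi(s)}{\sqrt{\pi s}}\,ds .$$
Now apply the second rule in the variable $x^2$. ∎

*Proof of Theorem 1(b).* Suppose models with parameters $(x_j)$ and $(x_j')$ agree on $\{1,R,\dots,R^\ell\}$. Put
$$\Delta(x)=\#\{j:x_j>x\}-\#\{j:x_j'>x\}.$$
By (2), $\int_0^\infty\Delta g=0$ for every $g$ as in Lemma 4.

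Assume $\Delta\ne0$. Cut $(0,\infty)$ at $r$ points into intervals on which $\Delta$ is alternately nonnegative and nonpositive, and never identically zero. The function $\Delta$ is integer-valued and vanishes near both ends, so its total variation is at least $2(r+1)$. That variation is at most $2\ell$, so $r+1\le\ell$.

By linear algebra, there are $\lambda_0,\dots,\lambda_{r+1}$, not all zero and with sum zero, for which $g$ vanishes at the $r$ cut points. By Lemma 4 these zeros are simple and there are no others. Thus $\Delta g$ has constant sign and nonzero integral, a contradiction. So the multisets coincide, and $\mu_1$ then determines the scale. ∎

## 3 Models with general priors

### 3.1 Preliminaries

We first eliminate the scales. For multisets of experts indexed by $i=0,\dots,L$, let $F_i$ be the corresponding functions in (1).

**Observation 5.** *If every $F_i-F_0$ coincides on $T\cup\{0\}$ with an affine function, then scales can be chosen so that the $L+1$ models agree on $T$.*

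*Proof.* If the affine function has slope $\sigma_i$, take $c_i=c_0-\sigma_i$, with $c_0$ sufficiently negative. ∎

A zero of a $C^1$ map is *regular* if the derivative there is surjective. Our examples will be exact solutions lying near a regular zero of a limiting system.

**Lemma 6.** *Let $z$ be a regular zero of $G$, and let continuous maps $G_\varepsilon$ converge to $G$ uniformly near $z$ as $\varepsilon\to0$. Then any neighborhood of $z$ contains a zero of $G_\varepsilon$ for all small $\varepsilon$. If the convergence is $C^1$, this zero can be taken regular.*

*Proof.* Let $\chi$ be a continuous right inverse of $G$ on a small closed ball $B$ about 0, with $\chi(0)=z$. For small $\varepsilon$, the map $y\mapsto y-G_\varepsilon(\chi(y))$ sends $B$ into itself. By Brouwer's theorem it has a fixed point $y$, and then $G_\varepsilon(\chi(y))=0$. The last claim holds because surjectivity is an open condition. ∎

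### 3.2 An upper bound

We use the classical fact that a nonzero function $\sum_\nu Q_\nu(t)e^{\beta_\nu t}$, with real polynomials $Q_\nu$ and distinct real $\beta_\nu$, has fewer than $\sum_\nu(1+\deg Q_\nu)$ real zeros [PS76, Part V, Ch. 1].

**Proposition 7.** *There is an identifying set of size at most $4\ell+2$.*

*Proof.* The entire function $t\mapsto\mu_t$ determines the model. Indeed, any zero of least positive imaginary part has the form $(-b_j+\pi\mathrm i)/a_j$. It reveals one expert, whose factor can be divided out, and we continue inductively. Since $\mu_t$ is an exponential sum, two different models therefore agree at only finitely many real $t$.

Describe a pair of models by $(e^{c'-c},e^{a_j},\pi_j,e^{a_j'},\pi_j')\in\mathbb R^{4\ell+1}$. Agreement at a positive integer is a polynomial equation in these coordinates. Let $Z_T$ be the set of points that describe different models agreeing on $T$.

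If $Z_T\neq\emptyset$, choose a point of $Z_T$ in each irreducible component of its Zariski closure. Some $t$ separates all these finitely many pairs, and adding it to $T$ lowers the dimension of the closure. Starting from $T=\emptyset$, we reach $Z_T=\emptyset$ within $4\ell+2$ steps. ∎

We turn to the lower bound. The idea is to take steep experts whose arguments $a_jt+b_j$ all change sign in the middle of $T$. On either side, $F$ is then close to an affine function plus a sum of exponentials. Two sums of $\ell$ exponentials can agree at about $2\ell$ points, so we may hope for $2\ell$ agreements on each side.

The difficulty is that an expert with weight $e^v$ on the left has weight $e^{-v}$ on the right. We resolve this by finding a nearly extremal coincidence of moments in which almost all weights equal 1.

### 3.3 The polynomial family

Fix $L\ge1$ and $N\ge0$, and set
$$m=L+1,\qquad k=\lfloor N/L\rfloor,\qquad K=N+k+1 .$$
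Let $S(y)=1+y+\dots+y^{m-1}$, and define $P_0,\dots,P_L$ by
$$S(y)^K=\sum_{i=0}^Ly^iP_i(y^m).$$

**Lemma 8** ([Joc18, Theorem 1.1 and Proposition 3.4]). *The roots of each $P_i$ are real, negative and simple.*

Since $mN+1\le LK\le mN+L$, the degree $\lfloor(LK-i)/m\rfloor$ of $P_i$ is $N$ or $N-1$. Let $u_{i1},\dots,u_{iN}$ be the numbers $1/(1-z)$, where $z$ runs over the roots of $P_i$, with one 0 appended if the degree is $N-1$. For each $i$ these are $N$ distinct points of $[0,1)$, and
$$P_i(1+w)=P_i(1)\prod_{j=1}^N(1+u_{ij}w).$$
Put $W_i(u)=\prod_{j=1}^N(u-u_{ij})$.

**Lemma 9.**

*(a) For $1\le r<K$, the number $\frac im+\sum_ju_{ij}^r$ does not depend on $i$.*

*(b) If polynomials $Q_i$ of degree less than $k$ satisfy $\sum_{i=0}^LQ_iW_i=0$, then all $Q_i=0$.*

*Proof.* Averaging over the $m$th roots of unity gives
$$y^iP_i(y^m)=\frac1m\sum_{\zeta^m=1}\zeta^{-i}S(\zeta y)^K .$$
The terms with $\zeta\ne1$ vanish to order $K$ at $y=1$. In particular $P_i(1)=m^{K-1}$. Setting $y=(1+w)^{1/m}$, we obtain
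$$(1+w)^{i/m}\prod_j(1+u_{ij}w)=H(w)+O(w^K), \tag{4}$$
where $H=(S(y)/m)^K$ does not depend on $i$ and $H(0)=1$. Taking logarithms and comparing coefficients of $w^r$ proves (a).

For (b) we may assume $k\ge1$. The polynomials $\tilde Q_i(w)=w^{k-1}Q_i(-1/w)$ have degree less than $k$, and $\sum_i\tilde Q_i(w)\prod_j(1+u_{ij}w)=0$. By (4),
$$\sum_i\tilde Q_i(w)(1+w)^{-i/m}=O(w^K).$$
With $1+w=e^x$, the left side is a combination of the $mk$ distinct exponentials $e^{(r-i/m)x}$, where $0\le r<k$ and $0\le i<m$. It vanishes at $x=0$ to order at least $K>N+k\ge mk$. By the Vandermonde determinant, all its coefficients are zero. ∎

For example, $L=N=1$ gives $u_{01}=\frac34$ and $u_{11}=\frac14$. Part (a) then reads $\frac34=\frac12+\frac14$ and $\frac9{16}=\frac12+\frac1{16}$.

### 3.4 A two-sided moment problem

Consider $L+1$ configurations, each of $N+4$ points $(u_{ij},v_{ij})\in\mathbb R^2$, subject to
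$$\sum_{j=1}^{N+4}\big(e^{\pm v_{ij}}u_{ij}^r-e^{\pm v_{0j}}u_{0j}^r\big)=0\qquad(1\le i\le L,\ \ 0\le r<K,\ \text{ both signs}). \tag{5}$$

**Proposition 10.** *System (5) has a regular zero at which the $L+1$ numbers $\max_jv_{ij}$ are distinct.*

*Proof.* Define $\xi_i\ge\eta_i>0$ by $2\cosh\xi_i=3+i/m$ and $2\cosh\eta_i=3-i/m$. With the $u_{ij}$ of Section 3.3, let configuration $i$ consist of
$$(u_{i1},0),\ \dots,\ (u_{iN},0),\quad(1,\xi_i),\ (1,-\xi_i),\quad(0,\eta_i),\ (0,-\eta_i).$$
For either sign, its sum of $e^{\pm v}u^r$ equals $N+6$ when $r=0$, and $3+i/m+\sum_{j\le N}u_{ij}^r$ when $r\ge1$. So (5) holds by Lemma 9(a). The largest $v$-coordinate is $\xi_i$, and these numbers are distinct.

To prove regularity, suppose a linear combination of the left sides of (5) has zero gradient. Collect its coefficients into polynomials $f_i,g_i$ of degree less than $K$, one for each sign and each $i\ge1$. Put $f_0=-\sum_{i\ge1}f_i$ and $g_0=-\sum_{i\ge1}g_i$. Then for every $i\ge0$ the function
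$$e^vf_i(u)+e^{-v}g_i(u)$$
has zero gradient at each point of configuration $i$.

At $(u_{ij},0)$ this says that $(f_i+g_i)'$ and $f_i-g_i$ vanish at $u_{ij}$. The $v$-derivatives at $(1,\pm\xi_i)$ give $e^{2\xi_i}f_i(1)=g_i(1)=e^{-2\xi_i}f_i(1)$, so $f_i(1)=g_i(1)=0$. Hence
$$(f_i+g_i)'=Q_iW_i,\qquad f_i-g_i=(u-1)Q_i^*W_i,$$
where $Q_i$ and $Q_i^*$ have degree at most $K-2-N=k-1$. Both left sides sum to zero over $i$, so Lemma 9(b) gives $Q_i=Q_i^*=0$. Thus $f_i=g_i$ is a constant. It vanishes at 1, so the combination was trivial. ∎

Next we replace powers by exponentials. For $s\ne0$ put
$$E_i(s)=\sum_{j=1}^{N+4}\exp\big(-\operatorname{sign}(s)(u_{ij}s+v_{ij})\big),\qquad D_i(s)=E_i(s)-E_0(s).$$

**Corollary 11.** *For any $s_{-K}<\dots<s_{-1}<0<s_1<\dots<s_K$, the system*
$$D_i(s_{\pm r})=0\qquad(1\le i\le L,\ \ 1\le r\le K)$$
*has a regular zero at which the numbers $\max_jv_{ij}$ are distinct.*

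*Proof.* Substitute $\delta u_{ij}$ for $u_{ij}$, where $\delta>0$. For $0\le r<K$, take the divided difference of $s\mapsto e^{\delta us}$ at $s_{-1},\dots,s_{-(r+1)}$ and multiply it by $r!\,\delta^{-r}$. By the exponential series, the result is $u^r+O(\delta)$, locally in the $C^1$ norm. The same holds for $e^{-\delta us}$ at $s_1,\dots,s_{r+1}$, with the multiplier $r!\,(-\delta)^{-r}$.

These operations form an invertible linear change of the equations. After this change, the system converges locally in $C^1$ to (5) as $\delta\to0$. Apply Lemma 6 and fix a small $\delta$. ∎

### 3.5 Non-identifiability: steep experts with a common threshold

**Theorem 12.** *Let $\ell\ge5$ and $L\ge1$. Let $T$ be a set of positive integers with*
$$|T|\le2\ell-5+2\left\lfloor\frac{\ell-5}L\right\rfloor .$$
*Then there are $L+1$ different models with $\ell$ experts that agree on $T$. In particular, every identifying set has at least $4\ell-14$ elements.*

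*Proof.* Take $N=\ell-5$, so that the bound on $|T|$ is $2K+3$. By enlarging $T$ we may assume equality. Choose a real $\tau$ with $K+2$ points of $T\cup\{0\}$ strictly on each side. In the variable $s=t-\tau$, call these points
$$s_{-(K+2)}<\dots<s_{-1}<0<s_1<\dots<s_{K+2}.$$

*The limiting system.* Add an $\ell$th point $(u_{i\ell},v_{i\ell})$ to each configuration. It does not enter $D_i$. Put
$$p_i=\sum_{j=1}^\ell(u_{ij}-u_{0j}),\qquad q_i=\sum_{j=1}^\ell(v_{ij}-v_{0j}),$$
and consider the equations
$$D_i(s_{\pm r})=0,\qquad p_i=q_i=0\qquad(1\le i\le L,\ \ 1\le r\le K). \tag{6}$$
Start with the zero from Corollary 11, set $u_{0\ell}=v_{0\ell}=0$, and solve $p_i=q_i=0$ for $(u_{i\ell},v_{i\ell})$. The Jacobian is block triangular, so this is a regular zero of (6). We work in a bounded neighborhood of it on which the numbers $\max_{j<\ell}v_{ij}$ remain distinct.

*The experts.* For a large $A$, let $A_j=A$ for $j<\ell$ and $A_\ell=2A$. Give model $i$ the experts
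$$a_{ij}=A_j+u_{ij},\qquad b_{ij}=v_{ij}-\tau a_{ij}.$$
Then $a_{ij}t+b_{ij}=A_js+u_{ij}s+v_{ij}$, which has the sign of $s$ at each of our $2K+4$ points. From $\phi(x)=\max(x,0)+\log(1+e^{-|x|})$ we get
$$F_i-F_0=\mathbf 1_{s>0}\,(p_is+q_i)+e^{-A|s|}\big(D_i(s)+o(1)\big) \tag{7}$$
at those points, uniformly in the unknowns as $A\to\infty$. The logarithmic term of the last expert is $O(e^{-2A|s|})$ and is part of the error.

*The exact equations.* The function $F_i-F_0$ is affine on $T\cup\{0\}$ exactly when its second divided differences vanish on all $2K+2$ consecutive triples. The triples are of three kinds.

1. On $(s_r,s_{r+1},s_{r+2})$, with $1\le r\le K$, the divided difference annihilates the first term of (7). After multiplication by $e^{As_r}$, it converges to a fixed nonzero multiple of $D_i(s_r)$.
2. On $(s_{-(r+2)},s_{-(r+1)},s_{-r})$, with $1\le r\le K$, multiplication by $e^{A|s_{-r}|}$ likewise gives a nonzero multiple of $D_i(s_{-r})$ in the limit.
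3. On $(s_{-2},s_{-1},s_1)$ and $(s_{-1},s_1,s_2)$, the divided differences converge to those of $\mathbf 1_{s>0}(p_is+q_i)$. These are independent linear forms in $(p_i,q_i)$. For if both vanish, the function is affine on the four points and zero on the first two, so $p_i=q_i=0$.

Thus the rescaled exact equations converge uniformly to an invertible linear transform of (6). By Lemma 6 they have a solution in our neighborhood for large $A$. Observation 5 now gives $L+1$ models that agree on $T$.

*The models differ.* From model $i$, discard the expert with the largest $a$, which is expert $\ell$. The maximum of $b+\tau a$ over the remaining experts is $\max_{j<\ell}v_{ij}$. This number depends only on the multiset of experts, and it is different for each $i$. ∎

The ambiguity is not caused by a singularity of the moment map.

**Proposition 13.** *If $\ell\ge8$, $L=1$ and $|T|=4\ell-15$, the two models can be chosen so that the Jacobian of $(\mu_t)_{t\in T}$ has full rank $2\ell+1$ at both.*

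*Proof.* By (1), it suffices that the second divided differences of $F_i$ have injective derivative with respect to the experts of model $i$. The limits $\delta\to0$ and $A\to\infty$ above also hold for first derivatives, and for each model separately. The last expert is accounted for by the two sums $\sum_ju_{ij}$ and $\sum_jv_{ij}$. So it suffices to prove that
$$(u_j,v_j)_{j\le N+4}\longmapsto\Big(\sum_je^{\pm v_j}u_j^r\Big)_{0\le r<K,\ \pm}$$
has injective derivative at each configuration of Proposition 10. Here $K=2N+1$ and $N\ge3$. Both $P_i$ have degree $N$, so $u_1,\dots,u_N\in(0,1)$.

A kernel vector $(\dot u,\dot v)$ satisfies, for both signs and all $f$ of degree at most $2N$,
$$\sum_je^{\pm v_j}\big(\dot u_jf'(u_j)\pm\dot v_jf(u_j)\big)=0 .$$
The difference of the two identities is a relation among $f(u_1),\dots,f(u_N)$ and $f(0),f'(0),f(1),f'(1)$. These functionals are independent by Hermite interpolation.

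The sum is a relation among $f'(u_1),\dots,f'(u_N)$ and the same four functionals. These too are independent, provided that $\int_0^1u(1-u)W_i(u)\,du\ne0$. To see this, test first with $f=1$, then with a primitive of $u(1-u)W_i$, and finally interpolate $f'$.

We now compute the integral. Putting $y=\mathrm i\tan\theta$ in $2P_0(y^2)=(1+y)^K+(1-y)^K$ shows that $W_0(\cos^2\theta)$ is proportional to $\cos K\theta/\cos\theta$. Choose $K^*=\pm K$ with $K^*\equiv1\pmod4$. Since $16\cos^2\theta\sin^3\theta=2\sin\theta+\sin3\theta-\sin5\theta$, the integral for $W_0$ is a nonzero multiple of
$$\int_0^{\pi/2}\cos^2\theta\,\sin^3\theta\,\cos K\theta\,d\theta=\frac{-2}{(K^*-3)(K^*+1)(K^*+5)}\ne0 .$$
Also $P_1(z)=z^NP_0(1/z)$, so $W_1(u)=\pm W_0(1-u)$, and its integral is nonzero as well.

Hence all coefficients in both relations vanish, and $\dot u_j=\dot v_j=0$ for $j\le N$. For the two points $(1,\pm\xi_i)$, the pair of $\dot u$'s and the pair of $\dot v$'s are each orthogonal to both $(e^{\xi_i},e^{-\xi_i})$ and $(e^{-\xi_i},e^{\xi_i})$, so they vanish. The same argument applies at $(0,\pm\eta_i)$. ∎

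## Open questions

The number of moments needed for general priors lies between $4\ell-14$ and $4\ell+2$. For observables we have proved only the lower bound. Is $\{1,\dots,n\}$ identifying for some $n=4\ell+O(1)$?

Agreement of $L+1$ models on $T$ imposes $L|T|$ equations on $(L+1)(2\ell+1)-1$ unknowns. For every $L$, Theorem 12 comes within 16 moments of the point where these counts balance. We have a matching upper bound only for $L=1$.

For uniform priors and large $\ell$, full identification needs more than $\ell+1$ observables. We do not know whether the excess grows with $\ell$.

## Appendix A: Experts confined to an open set

The models of Theorem 12 have priors near 0. At the cost of a larger lower-order term, the experts can be placed anywhere.

**Theorem 14.** *There is an absolute constant $C$ with the following property. If $\Omega\subset(0,\infty)\times\mathbb R$ is open and nonempty and $|T|\le4\ell-C\sqrt\ell$, then two different models with all $\ell$ experts in $\Omega$ agree on $T$.*

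Let $V$ be the space of real functions on $T\cup\{0\}$ modulo affine functions. Let $\Phi(a,b)\in V$ be the class of $t\mapsto\phi(at+b)$.

**Lemma 15.** *If $d\geq 1$ and $|T|=\binom{d+2}2$, then at a dense set of points $(a,b)$, the partial derivatives of $\Phi$ of orders $1,\dots,d$ form a basis of $V$.*

*Proof.* Consider the square matrix with rows indexed by $t\in T\cup\{0\}$ and columns $1$, $t$ and $t^r\phi^{(h)}(at+b)$, where $1\le h\le d$ and $0\le r\le h$. Its determinant is analytic in $(a,b)$, so it suffices to show that it is not identically zero.

For $x<0$ we have $\phi^{(h)}(x)=\sum_{\nu\ge1}(-1)^{\nu-1}\nu^{h-1}e^{\nu x}$. For fixed $r$, the index $h$ takes $d_r=d+1-\max(r,1)$ consecutive values. By the Vandermonde determinant, invertible column operations with constant coefficients turn these columns into
$$t^r\big(e^{\nu x}+O(e^{(d_r+1)x})\big),\qquad x=at+b,\quad1\le\nu\le d_r .$$
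Divide by $e^{\nu b}$ and let $b\to-\infty$. The columns of the matrix tend to $1$, $t$ and the functions $t^re^{\nu at}$. For each $\nu$, the powers $r$ that occur form an initial segment of $0,1,2,\dots$. The zero bound quoted in Section 3.2 shows that the limit matrix is nonsingular. ∎

**Lemma 16.** *Let $p\ge3$ be odd, $d=2p-1$, and $\ell_p=(p-1)^2/2+4d+4p$. Consider lists $X,Y$ of $\ell_p$ points in $\mathbb R^2$, subject to*
$$\sum_{z\in X}z^\gamma-\sum_{z\in Y}z^\gamma=0\quad\text{for all monomials }z^\gamma\text{ with }1\le|\gamma|\le d. \tag{8}$$
*This system has a regular zero at which $X$ and $Y$ differ as multisets.*

*Proof.* Let $x_i=\cos(\pi i/p)$ and $\Lambda(f)=\sum_{i=0}^p(-1)^iw_if(x_i)$, where $w_0=w_p=\frac12$ and the other $w_i$ are 1. Then $2\Lambda(f)=\sum_{i=0}^{2p-1}(-1)^if(x_i)$, which vanishes for $\deg f<p$ by Fourier orthogonality. So $\Lambda\otimes\Lambda$ annihilates all polynomials of total degree at most $d$.

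The interior points of the grid $\{x_0,\dots,x_p\}^2$ have weights $\pm1$, half of each sign. Put the positive ones in $X$ and the negative ones in $Y$. The rest of $\Lambda\otimes\Lambda$ is a sum of four functionals, supported on the two horizontal edges with their corners and the two vertical edges without them. Each annihilates constants.

Let $B$ be one of these four, viewed as a functional in the coordinate along its line. The first $d$ power sums of $d$ variables define a local diffeomorphism at $(1,\dots,d)$. So for large $\lambda$ there are real $\rho_j$ with
$$\sum_{j=1}^d\rho_j^r=\sum_{j=1}^dj^r+\lambda^{-r}B(x^r)\qquad(1\le r\le d).$$
Then $B(f)=\sum_j\big(f(\lambda\rho_j)-f(\lambda j)\big)$ for $\deg f\le d$. On that line, add the points $\lambda\rho_j$ to $X$ and the points $\lambda j$ to $Y$. After treating all four lines, add the $4p$ boundary grid points to both lists. Now (8) holds, and the lists differ inside the open square.

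For regularity, we must show that a polynomial $h$ of degree at most $d$ whose gradient vanishes on $X\cup Y$ is constant. Write
$$h(\cos\theta_1,\cos\theta_2)=\sum_{k\in\mathbb Z^2,\ \|k\|_1\le d}c_ke^{\mathrm ik\cdot\theta}.$$
The gradient of this function vanishes on $(\pi/p)\mathbb Z^2$. By discrete Fourier inversion, $\sum c_kk=0$ over each residue class of $k$ modulo $2p$.

Two frequencies in one class are at $\ell^1$-distance less than $4p$, so they differ by $(\pm2p,0)$ or $(0,\pm2p)$. No three can be pairwise related in this way, so each class has at most two members. If $k_1k_2\ne0$, then $k$ is not parallel to any possible partner, and hence $c_k=0$.

It follows that $h(x,y)=h_1(x)+h_2(y)$. The derivatives $h_1'$ and $h_2'$ have degree less than $d$, and each vanishes at the $d$ distinct points $\lambda j$ on one of the lines. So $h$ is constant. ∎

*Proof of Theorem 14.* For large $C$ the claim is vacuous when $\ell<\ell_3$. Otherwise take the largest odd $p$ with $\ell_p\le\ell$. Then $\binom{d+2}2=p(2p+1)\ge4\ell-C\sqrt\ell$ for a suitable $C$, and we may enlarge $T$ to have size $\binom{d+2}2$.

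Choose $\omega\in\Omega$ as in Lemma 15, and consider
$$\sum_{z\in X}\Phi(\omega+\varepsilon z)-\sum_{z\in Y}\Phi(\omega+\varepsilon z)\in V .$$
By Taylor's theorem, its coordinate along the basis vector $\partial^\gamma\Phi(\omega)$ is
$$\frac{\varepsilon^{|\gamma|}}{\gamma!}\Big(\sum_Xz^\gamma-\sum_Yz^\gamma\Big)+O(\varepsilon^{d+1}).$$
After rescaling, these coordinates converge locally uniformly to the left sides of (8). By Lemmas 6 and 16, for small $\varepsilon$ they all vanish at some pair of different multisets $X,Y$ in a fixed bounded set.

The experts $\omega+\varepsilon z$ then lie in $\Omega$. Add the same $\ell-\ell_p$ experts from $\Omega$ to both multisets, and apply Observation 5. ∎
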